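# Observe Before Play with Bounded Regret: Tight Rates for Bandits with Pre-observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit problem with pre-observations of Zuo, Zhang and Joe-Wong, a player inspects $K$ Bernoulli arms one at a time, at cost $\tau<1/K$ each, and plays the first available one. The gap-dependent regret bounds known for this problem either grow with the horizon $T$ or are exponential in $K$. We give a randomized index policy whose regret is $O(\tau K\log K/\Delta)$ at every horizon, where $\Delta$ is the smallest difference between two means. We prove a matching lower bound for long horizons, including the factor $\log K$. For $M$ players under a central controller, the same indices give regret $O(\log K\log(2M)/\Delta+K^3)$ against the offline greedy policy, in place of the earlier $O(K^4M^{-2}\Delta^{-2}\log T)$. Neither policy needs to know $T$, $\tau$ or the gaps.

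## 1 Introduction

In a stochastic multi-armed bandit, information about an inferior arm must be bought by playing it. This is why the regret after $T$ rounds grows like $\log T$. When some information arrives free of charge, the regret can stay bounded, and the question becomes how large the bound must be.

### 1.1 Pre-observations as Free Exploration

Zuo, Zhang and Joe-Wong [1] let a player observe arms in an order of her choice before playing one. With the gaps suppressed, their regret bounds are $O(K^2\log T)$ for one player and $O(K^4M^{-2}\log T)$ for $M$ centrally controlled players.

Even the last arm in a list is observed when all earlier arms are unavailable. Such rounds are typically exponentially rare in $K$, so relying on them directly gives exponential bounds. We instead **compare the rate of free observations with the rate of costly ones**. Placing an arm $r$ positions too early costs something only in rounds that reach that position. From there, the correct position is reached with a probability that depends on $r$, and not on $K$.

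### 1.2 Applications

The applications in [1] include sensing wireless channels and querying caches. More generally, the single-player regret is $\tau$ times the expected number of extra observations. Our result therefore applies to any repeated search for a success among independent tests of equal cost. The best order can be learned with $O(K\log K/\Delta)$ extra tests over the whole lifetime of the system.

### 1.3 Our Contributions

We first give **a single-player policy with regret $O(\tau K\log K/\Delta)$ for all $T$** (Theorem 3.2). The means may lie anywhere in $[0,1]$.

We then show that **this rate is optimal up to an absolute constant** (Theorem 3.3). For means in $[1/4,3/4]$, the policy is also within a factor $O(\log K)$ of optimal for every profile of gaps.

Finally, we prove **a horizon-free bound for the centralized multi-player problem** (Theorem 4.2). Its gap-dependent term is only logarithmic in each of $K$ and $M$. Theorem 4.3 gives a corresponding lower bound.

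Section 2 reviews earlier work. Sections 3 and 4 treat one and several players, and Section 5 lists what remains open. The Appendix contains all proofs.

## 2 Related Work

The single-player problem is a variant of cascading bandits [4]. Regret $O(K^2\log T)$ appears in [2] and [1]. Combes et al. [3] obtain a better order in $T$. As reported in [1], their bound contains a term $K^2\eta^2$, where $\eta=\prod_j(1-\mu_j)^{-1}$. General results on probabilistically triggered arms [5, 6] avoid $\eta$ but grow with $\log T$. Gap-free rates of order $\sqrt T$ are known for cascading bandits [7] and for sequential probing and testing [8, 9]. These complement the gap-dependent rates studied here.

Bounded regret is itself a known phenomenon. It was proved for the ordering errors of cost-aware cascades [10] and for cascades with user feedback [11]. If every arm is triggered with probability at least $p^*$, the bounds of [12] and [13] scale as $(1/p^*)^4$ and $(1/p^*)\log(1/p^*)$. In our problem $1/p^*$ is typically exponential in $K$.

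The closest work in spirit is by Degenne, Garcelon and Perchet [14]. For an ordinary bandit with free observations at an exogenous rate $\epsilon$, they show that $\log(1/\epsilon)$ essentially replaces $\log T$. Substituting $\epsilon=e^{-\Theta(K)}$ would suggest regret $\tau K^2/\Delta$ here, which is larger than the true rate. Our lower bound borrows their idea of stopping just before free observations take over, and applies it at many scales.

Our index randomizes the confidence level of KL-UCB [15]. Random confidence levels appear in RandUCB [16], and random indices with KL tails appear in ExpTS [17]. We handle underestimated arms by the method of Agrawal and Goyal [18]. The importance of variance-aware indices for cascades was shown in [7].

## 3 Single-player Setting

There are $K\ge2$ arms with Bernoulli rewards, independent across arms and rounds. Arm $j$ is *available* (has reward 1) with probability $\mu_j$, and $q_j=1-\mu_j$. In each round the player orders the arms and observes one per *step* until she finds an available arm. Her payoff is $1-k\tau$ if this happens in step $k$, and zero if it never happens. As in [1], $0<K\tau<1$.

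For the analysis we number the arms so that $\mu_1>\dots>\mu_K$. The player does not know this numbering. The best list is $(1,\dots,K)$ [1, Lemma 3.1], and $R(T)$ denotes the expected regret against it. Put
$$\Delta_j=\mu_{j-1}-\mu_j,\qquad \delta=\min_{j\ge2}\Delta_j,\qquad H=\sum_{j\ge2}\frac1{\Delta_j}.$$
An instance is *$\Delta$-separated* if any two means differ by at least $\Delta$. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

Suppose arm $j$ is observed, and let $i$ be a best arm among those placed in later steps. If $\mu_i>\mu_j$, the observation has
$$\textit{deficit }\ \mu_i-\mu_j\qquad\text{and}\qquad\textit{charge }\ \frac{\mu_i-\mu_j}{\max\{\mu_i,1/K\}}.$$
In all other cases both are zero.

**Lemma 3.1.** *For every policy, with totals taken over the observations in the first $T$ rounds,*
$$\tau\,\mathbb E[\text{total deficit}]\le R(T)\le\tau\,\mathbb E[\text{total charge}].$$

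Let $n_j$ be the number of past observations of arm $j$, and let $\bar\mu_j$ be their average. Write $\mathrm{kl}$ for the Bernoulli relative entropy, and set $\beta=\log(2K)$.

> **Algorithm 1: Observe-Before-Play with Randomized KL indices (OBP-RKL).** In each round:
>
> 1. For each arm $j$, draw a fresh independent $\xi_j\sim\mathrm{Exp}(1)$. Set $U_j=1$ if $n_j=0$, and otherwise
> $$U_j=\max\{u\in[\bar\mu_j,1]:\ n_j\,\mathrm{kl}(\bar\mu_j,u)\le2\max\{\beta,\xi_j\}\}.$$
> 2. Sort the arms by decreasing $U_j$, breaking ties in any fixed order.
> 3. Observe the arms in this order and play the first available one.
> 4. Update $n_j$ and $\bar\mu_j$ for the observed arms.

**Theorem 3.2.** *For all distinct means in $[0,1]$ and all $T$, OBP-RKL satisfies*
$$R(T)\le C\,\tau H\log K.$$
*On $\Delta$-separated instances, $R(T)\le C\tau K\log K/\Delta\le C\log K/\Delta$.*

The factor $H$ is necessary for every profile of gaps, and the factor $\log K$ is necessary in the worst case.

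**Theorem 3.3.** *Fix any policy.*

*(a) For any distinct means in $[1/4,3/4]$ and any $T\ge4^K/\delta^2$, some assignment of these means to the arms gives $R(T)\ge c\,\tau H$.*

*(b) For any $\Delta\le1/(8K)$ and any $T\ge4^K/\Delta^2$, some $\Delta$-separated instance gives $R(T)\ge c\,\tau K\log K/\Delta$.*

Hence, for all $K\ge2$ and $0<\Delta\le1/(8K)$,
$$\inf_{\text{policies}}\ \sup_{\Delta\text{-separated }\mu}\ \sup_T R(T)=\Theta\!\left(\frac{\tau K\log K}{\Delta}\right).$$

**A remark on position weights.** The bound stated in [1, Theorem 3.2] is
$$\sum_{i<j}iW_i\Big[\frac{8\log T}{\mu_i-\mu_j}+\Big(1+\frac{\pi^2}3\Big)(\mu_i-\mu_j)\Big],\qquad W_i=(1-i\tau)\prod_{l<i}q_l.$$
Our bound has no decaying weights $W_i$, and no policy can attain them on all instances. To see this, take $\tau=1/(2K)$ and $T=16^K$. Space $\mu_1,\dots,\mu_{K-1}$ equally from $3/4$ to $1/2$, and let $\mu_K=1/2-2^{-K}$. Since $W_{K-1}\le2^{2-K}$, the displayed expression is polynomially bounded in $K$. For large $K$, Theorem 3.3(a) forces regret at least $c\,2^K/K$. This does not affect the order $O(\log T)$ claimed in [1].

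## 4 Centralized Multi-player Setting

A controller now gives disjoint lists to $M$ players and sees all their observations. Each player is paid as in Section 3. Following [1], we take $K=ML$, with $L\ge2$. Number the arms so that $\mu_1\ge\dots\ge\mu_K$, and call $b(j)=\lceil j/M\rceil$ the *tier* of arm $j$.

We use the benchmark of [1, Theorem 4.4]. This is the *greedy-sorted* policy, in which player $m$ observes arm $(s-1)M+m$ in step $s$. Now $R(T)$ is the expected regret in total payoff against it. For $j>M$, define
$$\Delta_j=\mu_{(b(j)-1)M}-\mu_j,\qquad\delta=\min_{j>M}\Delta_j,\qquad H=\sum_{j>M}\frac1{\Delta_j}.$$
These agree with Section 3 when $M=1$. We assume only $\delta>0$, so ties within a tier are allowed. Deficits and charges are defined as before, using the later steps of all players.

> **Algorithm 2: Centralized OBP-RKL.** Run Algorithm 1 with line 3 replaced as follows. Cut the sorted order into $L$ consecutive groups of $M$ arms. Assign group $s$ to the players' $s$-th steps by a uniformly random bijection, independently for each $s$. Each player observes her list and plays her first available arm.

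The random assignment makes all arms in one step equally likely to be observed, and it loses nothing against the benchmark. Let $q_s^*$ be the average of $q_j$ over tier $s$. Put $c_k=\tau$ for $k<L$, $c_L=1-L\tau$, and
$$w_s=\sum_{k=s}^Lc_k\prod_{s<s'\le k}q^*_{s'}\in[0,1].$$

**Lemma 4.1.** *Call an observation of arm $j$ in step $s$ premature if $s<b(j)$, and define its cost as $w_s$ times its deficit. Under Algorithm 2, every premature observation of $j$ has deficit at least $\Delta_j$. Moreover, $R(T)$ is at most the expected total cost of the premature observations.*

**Theorem 4.2.** *For all $T$, Algorithm 2 satisfies $R(T)\le C\,H\log K$. On $\Delta$-separated instances it also satisfies*
$$R(T)\le C\,\frac{\log K\,\log(2M)}{\Delta}+C\,KL(L+\log K).$$

For comparison, the leading term of [1, Theorem 4.4] is $8\mu_1K^2(L^2+L)\Delta^{-2}\log T$. Our proof also covers the benchmark that assigns each true tier to the players at random, whose payoff is at least that of greedy-sorted.

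**Theorem 4.3.** *For each $M$ there is an $L_0$ with the following property. Let $L\ge L_0$, let $\Delta$ be sufficiently small in terms of $K$ and $\tau$, and let $T=\lceil4^K/\Delta^2\rceil$. Every policy that uses disjoint lists has $R(T)\ge c\,\tau L\log K/\Delta$ on some $\Delta$-separated instance.*

Thus, for fixed $M$ and $\tau$ of order $1/K$, the leading term $\log K/\Delta$ in Theorem 4.2 is optimal.

## 5 Discussion and Conclusion

Pre-observations remove the horizon from the regret without an exponential price in the number of arms. For one player we have determined the optimal horizon-free regret up to a constant.

Several questions remain. Our lower bounds use exponentially long horizons, and smaller regret may be possible before then. For several players, the upper and lower bounds do not match in $M$ and $\tau$, and the benchmark is greedy rather than offline optimal. We have not treated the distributed setting of [1], where the players cannot pool their observations.

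# Appendix

## A Proof of Lemmas 3.1 and 4.1

**Proof of Lemma 3.1.** Fix a list $(o_1,\dots,o_K)$. Let $I$ be the number of observations it makes, and let $Q=\prod_jq_j$. Its expected payoff is $1-Q-\tau(\mathbb E I-KQ)$. Its regret is therefore $\tau(\mathbb EI-h([K]))$, where $h(A)$ is the expected number of observations when the set $A$ is observed in decreasing order of means.

Put $a(A,j)=1+q_jh(A\setminus\{j\})-h(A)$. Let $A_k=\{o_k,\dots,o_K\}$, and let $P_k=\prod_{l<k}q_{o_l}$ be the probability that $o_k$ is observed. Telescoping gives
$$\mathbb EI-h([K])=\sum_kP_k\,a(A_k,o_k).$$
Moving $j$ from the front of $A$ to its sorted place by adjacent swaps gives
$$a(A,j)=\sum_{l\in A,\ l<j}(\mu_l-\mu_j)\prod_{l'\in A,\ l'<l}q_{l'}.$$
This vanishes if $j=\min A$. Otherwise let $i=\min A$. The first term is $\mu_i-\mu_j$, so $\mu_i-\mu_j\le a(A,j)\le K(\mu_i-\mu_j)$.

We also have $\mu_l-\mu_j\le\mu_l(\mu_i-\mu_j)/\mu_i$ and $\sum_{l\in A}\mu_l\prod_{l'\in A,\,l'<l}q_{l'}\le1$. Hence $a(A,j)\le(\mu_i-\mu_j)/\mu_i$. So $a(A,j)$ lies between the deficit and the charge. ∎

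**Proof of Lemma 4.1.** By summation by parts, a list with failure probabilities $x_1,\dots,x_L$ has expected payoff
$$f(x)=1-\tau-\sum_{k=1}^Lc_k\prod_{s\le k}x_s.\tag{1}$$
The sequences $m\mapsto q_{(s-1)M+m}$ are nonnegative and nondecreasing. Repeated use of Chebyshev's sum inequality gives $\frac1M\sum_m\prod_{s\le k}q_{(s-1)M+m}\ge\prod_{s\le k}q_s^*$. So greedy-sorted earns at most $Mf(q^*)$, the payoff of assigning the true tiers at random.

Condition on the groups $G_1,\dots,G_L$ of a round, and let $\bar q_s$ be the average of $q_j$ over $G_s$. Each player's arms are independent and uniform in their groups. Thus the round earns $Mf(\bar q)$, and each arm in $G_s$ is observed with probability
$$P_s=\prod_{s'<s}\bar q_{s'}.\tag{2}$$
Telescoping the products in (1) gives
$$Mf(q^*)-Mf(\bar q)=\sum_sP_sw_s\Big(\sum_{l:\,b(l)=s}\mu_l-\sum_{j\in G_s}\mu_j\Big).$$

Let $J=\{j\in G_s:j>sM\}$. At least $|J|$ of the arms $1,\dots,sM$ are placed after step $s$. In particular, each $j\in J$ has deficit at least $\mu_{sM}-\mu_j\ge\Delta_j$ if observed.

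Replace $J$ in $G_s$ by $|J|$ of these later arms. The result is an $M$-subset of $\{1,\dots,sM\}$, so its total mean is at least that of tier $s$. The bracket above is therefore at most the sum of the deficits of $J$. Summing over steps and rounds proves the lemma. ∎

## B Proof of Theorem 3.2

We analyze Algorithm 2 for all $M\ge1$, in the notation of Section 4. Algorithm 1 is the case $M=1$. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before round $t$.

By (2), given all the indices, the probability that an arm is observed depends only on the ordered list of its predecessors in the sorted order. It does not decrease if that list is replaced by an initial segment.

Let $\bar\mu_{j,n}$ be the average of $n$ independent samples of arm $j$. Successive observations of $j$ are such samples, and each one increases $n_j$. So for any $g\ge0$,
$$\mathbb E\sum_tg(n_j,\bar\mu_j)\,\mathbf 1\{j\text{ is observed in round }t\}\le\sum_{n\ge0}\mathbb E\,g(n,\bar\mu_{j,n}).\tag{3}$$
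We use Pinsker's inequality $\mathrm{kl}(x,y)\ge2(x-y)^2$. We also use the Chernoff bound $\mathbb P(\bar\mu_{j,n}\ge x)\le e^{-n\,\mathrm{kl}(x,\mu_j)}$ for $x\ge\mu_j$, and its lower-tail version.

Put $\ell(y)=\log\frac4{1-y}>1$. For $x\le y\le z$ with $0<y<1$,
$$\mathrm{kl}(x,z)\ge\mathrm{kl}(x,y)+\mathrm{kl}(y,z),\tag{4}$$
$$\min\{\mathrm{kl}(x,y),\mathrm{kl}(y,x)\}\ge\frac{(y-x)^2}{2y},\tag{5}$$
$$\mathrm{kl}(x,y)\ge\frac{(y-x)^2\,\ell(y)}{3y}.\tag{6}$$
The first two follow from $\mathrm{kl}(a,b)=\int_a^b\frac{p-a}{p(1-p)}\,dp$. For (6), substitute $p=x+(y-x)v$ and use $yv\le p\le y$:
$$\frac{y\,\mathrm{kl}(x,y)}{(y-x)^2}\ge\int_0^1\frac{v\,dv}{1-yv}=\sum_{k\ge0}\frac{y^k}{k+2}\ge\frac12+\frac13\log\frac1{1-y}\ge\frac{\ell(y)}3.$$

Let $B_l$ be the value of $U_l$ when $\xi_l\le\beta$. It is determined by the history, and $U_l\ge B_l$ always. Call arm $l$ *reliable* in a round if
$$n_l\ge1,\qquad|B_l-\mu_l|\le\delta/2,\qquad1-\bar\mu_l\le4\sqrt{q_l}.$$

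**Lemma B.1.** *The expected number of observations of unreliable arms, over all rounds, is at most $CK\beta/\delta^2$.*

*Proof.* Apply (3) to each arm $l$. At most $1+16\beta/\delta^2$ values of $n$ satisfy $n\le16\beta/\delta^2$. For larger $n$, Pinsker's inequality gives $0\le B_l-\bar\mu_l\le\delta/4$. The second condition then fails with probability at most $2e^{-n\delta^2/8}$, and these probabilities sum to at most $16/\delta^2$.

The third condition can fail only if $a=4\sqrt{q_l}$ lies in $(0,1)$. Failure requires at least $k=\lceil an\rceil$ zeros among $n$ samples. This has probability at most $\binom nkq_l^k\le(ea/16)^k$. Each $k\ge1$ arises from at most $2/a$ values of $n$. The sum over $n$ is thus at most $\frac2a\sum_{k\ge1}(ea/16)^k<1$. ∎

Fix $j>M$. Let $p_j(u)$ be the probability that $j$ is observed if $U_j=u$, given the history and the other indices. It is nondecreasing in $u$. Let $V_t$ count the observations in round $t$ of arms that are unreliable or equal to $j$. Define
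$$\rho(y)=1+\#\{1\le s<b(j):\ \mu_{sM}-\mu_j\le2y\}.$$
The next lemma is the comparison described in Section 1.1.

**Lemma B.2.** *If $y\ge\delta/2$ and $u=\mu_j+y<1$, then*
$$\mathbb P_t(U_j\ge\mu_j)\ \mathbb E_t[p_j(u)]\le2M\,e^{2\rho(y)\ell(u)}\ \mathbb E_t[V_t].$$

*Proof.* Let $F$ be the set of arms that would precede $j$ if $U_j=u$. Condition on $F$ and on the indices of its arms. This determines $p_j(u)$.

For $l\notin F\cup\{j\}$, we have conditioned on $\{U_l<u\}$ or $\{U_l\le u\}$, according to the tie-breaking order. If that event is possible, it contains $\{\xi_l\le\beta\}$. So with conditional probability at least $1-Ke^{-\beta}=1/2$, all these arms have $U_l=B_l$. The index $U_j$ is independent of all this.

Suppose that all these arms have $U_l=B_l$ and that $U_j\ge\mu_j$. It suffices to find an arm, unreliable or equal to $j$, that is observed with probability at least $p_j(u)e^{-2\rho(y)\ell(u)}/M$.

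If $U_j\ge u$, take $j$ itself. Otherwise $F$ is an initial segment of the sorted order. Take the first arm after $F$ that is unreliable or equal to $j$. Every arm $l$ strictly between $F$ and this arm is reliable and has $\mu_j\le B_l\le u$. Therefore
$$\mu_j-\delta/2\le\mu_l\le\mu_j+2y,\qquad q_l\ge\Big(\frac{1-\bar\mu_l}4\Big)^2\ge e^{-2\ell(u)}.$$
The lower bound on $\mu_l$ excludes the tiers after $b(j)$. The upper bound leaves at most $\rho(y)$ tiers. So there are at most $M\rho(y)$ intermediate arms, and at most $\rho(y)$ groups end at one of them.

By (2), the chosen arm is observed with probability $p_j(u)$ times the product of $\bar q_s$ over these groups. The first such group contains an intermediate arm, so it has $\bar q_s\ge e^{-2\ell(u)}/M$. The others consist entirely of intermediate arms, so they have $\bar q_s\ge e^{-2\ell(u)}$. ∎

Let $X_j(d)$ be the expected total charge, over all rounds, of the observations of $j$ with deficit at least $d$.

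**Lemma B.3.** *For $j>M$ and $d\ge\delta$,*
$$X_j(d)\le C\Bigg(\frac{\log K}d+\sum_{s=1}^{b(j)-1}\frac1{\max\{d,\ \mu_{sM}-\mu_j\}}+\frac{\log K}{K\delta}\Bigg).$$

*Proof.* Consider such an observation, and let $i$ be the arm that defines its deficit. We distinguish four cases.

**Case 1: $U_j\le(\mu_i+\mu_j)/2$.** Fix $i$ with $\mu_i-\mu_j\ge d$, and put $x=(\mu_i+\mu_j)/2$. Let $\mathcal A_t$ be the event that $j$ is observed, $j$ precedes $i$, and $U_j\le x$. This event requires $U_i\le x$. If $\mu_i=1$, then $U_i=1$ always, so assume $\mu_i<1$.

Fix all indices except $U_i$, with $U_j\le x$. Whenever $j$ precedes $i$, the list of predecessors of $j$ is the same. If instead $U_i>x$, the predecessors of $i$ form an initial segment of that list. Averaging over the other indices gives
$$\mathbb P_t(\mathcal A_t)\le\frac{\mathbb P_t(U_i\le x)}{\mathbb P_t(U_i>x)}\ \mathbb P_t(i\text{ is observed}).$$

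Put $W=n_i\,\mathrm{kl}(\bar\mu_i,x)\mathbf 1\{\bar\mu_i\le x\}$, with $W=0$ if $n_i=0$. The event $U_i\le x$ is equivalent to $W\ge2\max\{\beta,\xi_i\}$. So the ratio above is at most $e^{W/2}\mathbf 1\{W\ge2\beta\}$.

Let $W_n$ be the value of $W$ after $n\ge1$ samples. By (4) and the Chernoff bound, $\mathbb P(W_n\ge w)\le e^{-w-n\,\mathrm{kl}(x,\mu_i)}$ for $w>0$. Integrating this tail gives
$$\mathbb E\big[e^{W_n/2}\mathbf 1\{W_n\ge2\beta\}\big]\le2e^{-\beta}e^{-n\,\mathrm{kl}(x,\mu_i)}.$$
By (3) and (5),
$$\sum_t\mathbb P(\mathcal A_t)\le\frac1{K\,\mathrm{kl}(x,\mu_i)}\le\frac{8\mu_i}{K(\mu_i-\mu_j)^2}.$$
Each charge is at most $(\mu_i-\mu_j)/\mu_i$. Summing over $i$, Case 1 contributes at most $8/d$.

In the remaining cases put $u=U_j$ and $y=u-\mu_j$. Then $y>(\mu_i-\mu_j)/2\ge d/2$, so
$$\text{charge}\le\min\Big\{2Ky,\ \frac{2y}{\mu_j+y}\Big\}.\tag{7}$$
Define the nondecreasing function $\Lambda(y)=\rho(y)+\log(4Ky/\delta)$. It exceeds $\beta$ for $y\ge\delta/2$.

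For Cases 2 and 3, split the range of $y$ into intervals $(z,2z]$, where $z=2^{k-1}d$, $k\ge0$ and $\mu_j+z<1$. On such an interval the charge is at most $4z/(\mu_j+2z)$.

**Case 2: $n_j\ge1$ and $\bar\mu_j>\mu_j+y/2$.** By (3), the Chernoff bound and (5), the expected number of these observations at scale $z$ is at most $8(\mu_j+z/2)/z^2$. They contribute at most $32/z$.

**Case 3: $n_j\le192\,u\Lambda(y)/y^2$.** At scale $z$ there are at most $1+192(\mu_j+2z)\Lambda(2z)/z^2$ such observations. They contribute at most $2+768\Lambda(2z)/z$.

Summing geometric series over $z$, Cases 2 and 3 together contribute at most
$$C\sum_z\frac{\Lambda(2z)}z\le C\Bigg(\frac{\log(Kd/\delta)}d+\sum_{s=1}^{b(j)-1}\frac1{\max\{d,\ \mu_{sM}-\mu_j\}}\Bigg).$$
This has the required form because $\log(Kd/\delta)\le2\log K+d/(K\delta)$.

**Case 4: none of the above.** Fix the history, with $n=n_j\ge1$, and regard $u$ and $y$ as functions of $\xi=\xi_j$. Let $\mathcal L$ be the set of $\xi$ for which
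$$y>d/2,\qquad\bar\mu_j\le\mu_j+y/2,\qquad n>192\,u\Lambda(y)/y^2.$$
Put $\xi_0=\frac n2\mathrm{kl}(\bar\mu_j,\mu_j)$ if $\bar\mu_j<\mu_j$, and $\xi_0=0$ otherwise. Then $\mathbb P_t(U_j\ge\mu_j)\ge e^{-\xi_0}$.

For $\xi\in\mathcal L$ we have $\bar\mu_j<1$. Hence $u<1$ and $n\,\mathrm{kl}(\bar\mu_j,u)=2\max\{\beta,\xi\}$. By (4) and (6),
$$v:=\max\{\beta,\xi\}-\xi_0\ \ge\ \frac n2\,\mathrm{kl}(\mu_j+y/2,\,u)\ \ge\ \frac{ny^2\ell(u)}{24u}.$$
Thus $v\ge8\Lambda(y)\ell(u)$ and $v\ge n\delta^2/96$. The first bound gives $v>\beta$, so $\xi>\beta$ and $v=\xi-\xi_0$. It also gives
$$e^{2\rho(y)\ell(u)-v/2}\le\Big(\frac\delta{4Ky}\Big)^4\le\frac\delta{4Ky}\cdot\frac1{8K^3}.$$

By (7) and Lemma B.2, the conditional expected charge from Case 4 in round $t$ is at most
$$\begin{aligned}\int_{\mathcal L}2Ky\,\mathbb E_t[p_j(u)]\,e^{-\xi}\,d\xi&\le\mathbb E_t[V_t]\int_{\mathcal L}4KMy\,e^{2\rho(y)\ell(u)-v}\,d\xi\\&\le\mathbb E_t[V_t]\,\frac\delta{8K^2}\int_{n\delta^2/96}^\infty e^{-v/2}\,dv\\&=\frac\delta{4K^2}\,e^{-n\delta^2/192}\,\mathbb E_t[V_t].\end{aligned}$$
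Sum over $t$. Use (3) for the observations of $j$, and Lemma B.1 for those of unreliable arms. The total is at most
$$\frac\delta{4K^2}\Big(\frac{192}{\delta^2}+\frac{CK\beta}{\delta^2}\Big)\le\frac{C\log K}{K\delta}.$$
Adding the four cases proves the lemma. ∎

We now sum over the arms. For $1\le h<b(j)$, the definition of the gaps gives $\mu_{(b(j)-h)M}-\mu_j\ge\sum_{a=0}^{h-1}\Delta_{j-aM}$. By the inequality between arithmetic and harmonic means,
$$\frac1{\mu_{(b(j)-h)M}-\mu_j}\le\frac1{h^2}\sum_{a=0}^{h-1}\frac1{\Delta_{j-aM}}.$$
For fixed $h$, the right side sums over $j$ to at most $H/h$. Summing over $h$ gives at most $(1+\log L)H$. Since $1/\delta\le H$, Lemma B.3 yields
$$\sum_{j>M}X_j(\Delta_j)\le C\,H\log K.\tag{8}$$

When $M=1$, arm 1 never has a positive deficit, and every positive deficit of arm $j$ is at least $\Delta_j$. Lemma 3.1 and (8) prove Theorem 3.2. ∎

## C Proof of Theorem 3.3

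We use the standard change of measure (see [19]). Run a policy up to a bounded stopping time under two instances $\mu$ and $\mu'$, with laws $\mathbb P$ and $\mathbb P'$. If $N_j$ counts the observations of arm $j$, the chain rule gives
$$\mathrm{KL}(\mathbb P,\mathbb P')=\sum_j\mathbb E[N_j]\,\mathrm{kl}(\mu_j,\mu_j').$$
This remains true if the record includes all rewards of the arms whose means agree. Every event $\mathcal E$ of the record satisfies
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2.$$
On $[1/4,3/4]$ we also have $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2$.

**Lemma C.1.** *Let $\mu,\mu'\in[1/4,3/4]^K$ differ only in arm $j$, by at most $\epsilon$, and let $r\ge30\log(2K)$. If some event has $\mathbb P(\mathcal E)\ge1/2$ and $\mathbb P'(\mathcal E)\le4K^22^{-r}$, then $\mathbb E[N_j]\ge r/(22\epsilon^2)$.*

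*Proof.* The facts above give $\frac{16}3\epsilon^2\,\mathbb E[N_j]\ge\frac r2\log2-\log(2K)-\log2\ge r/4$. ∎

**Proof of (a).** Fix a rank $j\ge2$. Call a round a *visit* if one of the arms of ranks $j-1$ and $j$ is observed. The visit is *wrong* if the first of the two to be observed has rank $j$. That observation has deficit at least $\Delta_j$.

Let $1\le m\le m_j:=\lceil3/(64\Delta_j^2)\rceil$, and note that $m_j\le1/\Delta_j^2$. Given the past, each round is a visit with probability at least $4^{2-K}$. By Markov's inequality, the $m$-th visit occurs by round $T$ with probability at least $3/4$.

Compare two assignments of the means that differ by exchanging these two arms. Stop when the first of the two is about to be observed in the $m$-th visit, or after round $T$ if that is earlier. The pair has been observed at most $2(m-1)$ times, so the relative entropy is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

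A visit that is right under one assignment is wrong under the other. Hence the two probabilities that the $m$-th visit occurs by round $T$ and is wrong sum to at least $3/4-1/2=1/4$. Under a uniformly random assignment there are therefore at least $m_j/8$ wrong visits in expectation. Summing over $j$, Lemma 3.1 gives average regret at least $3\tau H/512$. ∎

**Proof of (b).** Take the base instance
$$\mu_j=\tfrac12+2(K-j)\Delta.\tag{9}$$
For $K$ below any fixed constant, the claim follows from (a), so let $K$ be large. We may assume $R(T)\le\tau K^2/\Delta$ on every $\Delta$-separated instance, since otherwise we are done.

Put $Q_k=\prod_{l\le k}q_l$, and note that every $q_l$ lies in $[1/4,1/2]$. Fix $j>K/2$ and an integer $r$ with $\sqrt K\le r\le K/8$. Let $\mu'$ raise the mean of arm $j$ to $\mu_{j-3r+1}+\Delta$, an increase of at most $6r\Delta$. This instance is $\Delta$-separated, and in it exactly the arms $1,\dots,j-3r$ are better than $j$.

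Consider the first $T'=\lceil1/(\Delta^2Q_{j-2r})\rceil\le T$ rounds. Let $N$ count the observations of $j$. Let $Z$ count the rounds in which the arms $1,\dots,j-3r$ are all unavailable. Then $Z$ is binomial with mean $z=T'Q_{j-3r}\ge2^r/\Delta^2$. We claim that
$$\mathbb EN\ge\frac1{792\,r\Delta^2}.\tag{10}$$

This is clear if $\mathbb EN>z/16$. Otherwise the inequalities of Chebyshev and Markov show that $\mathcal E=\{Z\ge z/2,\ N\le z/4\}$ has $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$, at least $z/4$ of the rounds counted by $Z$ end without observing $j$. Under $\mu'$, each such round ends at a worse arm placed before $j$, which has deficit at least $\Delta$. Lemma 3.1 gives
$$\tau\Delta\,\frac z4\,\mathbb P'(\mathcal E)\le\frac{\tau K^2}\Delta,$$
so $\mathbb P'(\mathcal E)\le4K^22^{-r}$. Lemma C.1 now yields (10).

Return to the base instance. An observation of $j$ with deficit below $2r\Delta$ requires all the arms $1,\dots,j-r$ to be unavailable. The expected number of these observations by round $T'$ is at most $T'Q_{j-r}\le2^{1-r}/\Delta^2$.

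Let $N_{j,r}$ be the expected number of observations of $j$ by round $T$ with deficit at least $2r\Delta$. For large $K$, (10) gives $N_{j,r}\ge1/(1000\,r\Delta^2)$. All deficits are multiples of $2\Delta$, so Lemma 3.1 gives
$$R(T)\ge2\tau\Delta\sum_j\sum_{r\ge1}N_{j,r}\ge\frac{\tau K}{1000\,\Delta}\sum_{\sqrt K\le r\le K/8}\frac1r\ge\frac{c\,\tau K\log K}\Delta.\qquad∎$$

## D Proof of Theorem 4.2

The cost of a premature observation is at most its charge. Lemma 4.1 and (8) therefore give the first bound. For the second, let the instance be $\Delta$-separated, so that $\delta\ge\Delta$. We split the premature observations by deficit.

**Deficit at least $1/L$.** By Lemma B.3, the expected total cost is at most
$$\sum_{j>M}X_j(\max\{1/L,\delta\})\le C\Big(KL\log K+KL^2+\frac{\log K}\Delta\Big).$$

**Deficit below $1/L$.** Put $\nu_s=1-q_s^*$ and $\kappa_b=\max\{\tau,\ w_{b-1}\nu_{b-1}\}$. We claim that $w_s\mu_j\le\kappa_b$ whenever $s<b=b(j)$. For $s=b-1$, this follows from $\mu_j\le\nu_{b-1}$. For smaller $s$, we have $w_s=\tau+q^*_{s+1}w_{s+1}$ and $q^*_{s+1}\le1-\mu_j$. Downward induction gives
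$$w_s\mu_j\le\mu_j\kappa_b+(1-\mu_j)\kappa_b=\kappa_b.$$

The cost of an observation is $w_s\max\{\mu_i,1/K\}$ times its charge, and here $\max\{\mu_i,1/K\}\le\mu_j+1/L$. So the cost is at most $\kappa_b+1/L$ times the charge. Moreover,
$$\sum_sw_s\nu_s=\sum_kc_k\Big(1-\prod_{s\le k}q_s^*\Big)\le1,\qquad\text{so}\qquad\sum_{b=2}^L\Big(\kappa_b+\frac1L\Big)\le3.$$

Fix a tier $b$. Separation gives $\mu_{sM}-\mu_j\ge(j-sM)\Delta$. As $j$ ranges over the tier and $s<b$, the numbers $j-sM$ are distinct integers in $[1,K]$. Also $\sum_{b(j)=b}1/\Delta_j\le(1+\log M)/\Delta$. Lemma B.3 therefore gives
$$\sum_{j:\,b(j)=b}X_j(\Delta_j)\le C\,\frac{\log K\log(2M)}\Delta.$$
Multiply by $\kappa_b+1/L$, sum over $b$, and add the first part. ∎

## E Proof of Theorem 4.3

Here $O(\cdot)$ refers to $\Delta\to0$, with constants depending only on $K$ and $\tau$. We use the base instance (9) and modifications of it. All means lie in $[1/2,\ 1/2+2K\Delta]$.

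Call a round *balanced* if every player receives exactly $L$ arms. When all means equal $1/2$, a list of length $k\le K$ earns $\sum_{s\le k}(1-s\tau)2^{-s}$. This is strictly increasing and strictly concave in $k$. So for small $\Delta$, every unbalanced round has regret at least some $\gamma=\gamma(K,\tau)>0$.

In a balanced round, let $D_s\ge0$ be the sum of the $sM$ largest means minus the sum of the means in the first $s$ steps. Expanding (1) around $1/2$ shows that the round has regret $\tau\sum_{s<L}2^{1-s}D_s+O(\Delta^2)$. Since $T=O(\Delta^{-2})$,
$$R(T)\ge\tilde R-O(1),\qquad\tilde R:=\gamma\,\mathbb E[\#\text{unbalanced rounds}]+\tau\,\mathbb E\sum_{\text{balanced rounds}}\ \sum_{s<L}2^{1-s}D_s.$$
We may assume $\tilde R\le\tau K^2/\Delta$ on all our instances, since otherwise we are done.

Fix an arm $j$ with $b=b(j)>L/2$ and an integer $r$ with $\sqrt L\le r\le L/8$. Put $s=b-3r$ and $T'=\lceil2^{b-2r}/\Delta^2\rceil\le T$. Let $\mu'$ raise the mean of $j$ to $\mu_{sM}+\Delta$, an increase of at most $7rM\Delta$. This instance is $\Delta$-separated, and $j$ is among its $sM$ best arms.

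Let $\mathcal E$ be the event that $j$ is placed in the first $s$ steps in at most half of the first $T'$ rounds. Under $\mu$, each round with this placement is unbalanced or has $D_s\ge\Delta$. For small $\Delta$ it thus contributes at least $\tau2^{1-s}\Delta$ to $\tilde R$. Under $\mu'$, the same holds for each round without this placement.

Since $(T'/2)\,\tau2^{1-s}\Delta\ge\tau2^r/\Delta$, both $\mathbb P(\mathcal E^c)$ and $\mathbb P'(\mathcal E)$ are at most $K^22^{-r}$. For $L\ge L_0(M)$, Lemma C.1 applies. Under $\mu$, arm $j$ is therefore observed at least $1/(1078\,rM^2\Delta^2)$ times in expectation by round $T'$.

In expectation, at most $T'2^{r-b}\le2^{1-r}/\Delta^2$ of these observations occur after step $b-r$, and $O(1/\Delta)$ occur in unbalanced rounds. Let $N_{j,r}$ be the expected number of observations of $j$ by round $T$, in balanced rounds and in steps up to $b-r$. For large $L_0$ and small $\Delta$,
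$$N_{j,r}\ge\frac1{2000\,rM^2\Delta^2}.$$

Finally, consider any step $k$ of a balanced round of the base instance. Its arms are observed with probability at most $2^{1-k}$, and
$$D_k\ge\sum_{j\text{ in step }k}(\mu_{kM}-\mu_j)_+\ge2M\Delta\sum_{j\text{ in step }k}\ \sum_{r\ge2}\mathbf 1\{k\le b(j)-r\}.$$
Hence
$$\tilde R\ge2\tau M\Delta\sum_j\sum_{r\ge2}N_{j,r}\ge\frac{c\,\tau L\log L}\Delta.$$
Taking $L_0\ge M$ ensures $\log L\ge\frac12\log K$. Taking $\Delta$ small absorbs the $O(1)$ term. ∎
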